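\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{stmaryrd}

\renewcommand{\phi}{\varphi}
\newcommand{\IQML}{\mathsf{IQML}}
\newcommand{\SFO}{2\mathsf{Sor.FO}}
\newcommand{\eBox}{[\exists]}
\newcommand{\aBox}{[\forall]}
\newcommand{\eDia}{\langle\exists\rangle}
\newcommand{\Ps}{\mathcal{P}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\bis}{\leftrightarroweq}

\begin{document}
\title{A short proof of the invariance theorem for implicitly quantified
modal logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A short proof of the invariance theorem for IQML}
\institute{}
\maketitle

\begin{abstract}
Implicitly quantified modal logic has two modalities, for necessity along
some accessibility relation and along all of them. Padmanabha and Ramanujam
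showed that it is the bisimulation invariant fragment of a two-sorted first
order logic. We give a short, self-contained proof. We multiply a model by a
finite graph made of two paths, one ending in a loop and the other in a dead
end. An induction on formulas shows that a given first order formula cannot
tell the beginnings of the paths apart once the paths are long enough. No
compactness, saturation, tree unravelling or locality theorem is used. The
same proof works over finite models, and gives the optimal modal depth
$2^q-1$ for an invariant formula with $q$ nested quantifiers over worlds.
\end{abstract}

\section{Introduction}

In multi-modal logic the indices of the modalities are usually fixed in
advance. Term modal logic, due to Fitting, Thalmann and Voronkov \cite{TML},
lets the model supply the indices and lets formulas quantify over them.
Padmanabha and Ramanujam \cite{PR} study a variable-free fragment, $\IQML$,
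whose modalities $\eBox\phi$ and $\aBox\phi$ stand for $\exists i\,\Box_i\phi$
and $\forall i\,\Box_i\phi$. They define a bisimulation for it, and their main
result \cite[Theorem 4]{PR} is that a two-sorted first order property of
worlds is bisimulation invariant exactly when $\IQML$ can express it.

For basic modal logic this is the theorem of van Benthem \cite{vB}, which
Rosen \cite{Rosen} proved over finite models. Such theorems have two standard
proofs. The first uses compactness and passes to saturated models, where modal
equivalence is a bisimulation \cite{BRV}. Hansen, Kupke and Pacuit \cite{HKP}
take this route for neighbourhood models and a two-sorted language. It gives
neither the finite version nor a bound on modal depth.

The second proof goes through locality, and the simplest version known to us
is that of Otto \cite{OttoNote}. One unravels a model, truncates it, and
surrounds the full and the truncated model with spare copies of both. In an
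Ehrenfeucht--Fra\"iss\'e game, Duplicator then answers a move close to earlier
pebbles by a local isomorphism, and a distant move in an unused copy. The
proof in \cite{PR} has this form. Abramsky and Marsden \cite{AM} isolate the
game argument as their Workspace Lemma, and Takeda and Yokoyama \cite{TY}
formalize Otto's proof in second order arithmetic. Schr\"oder, Pattinson and
Litak \cite{SPL} and Ciardelli and Otto \cite{CO} use locality for coalgebraic
and inquisitive modal logic respectively.

We replace the unravelling, the truncation and the spare copies by a single
product with a finite graph. The product has two layered tracks. One is
bisimilar to the given model, and the other stops after a bounded number of
steps. The tracks are identical until the second one stops, so the first order
part of the proof comes down to one observation: \emph{if an interval of
levels contains no chosen world, then after one more choice, one of its halves
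still contains none}. We exchange the tracks below that interval and leave the
rest alone. There are no neighbourhoods of pebbles to maintain and no unused
copies to count. Indices are never moved, so quantifiers over them need no
argument. As a result the theorem also holds over finite models, and the depth
$2^{q+r}$ obtained in \cite{PR}, where $q$ and $r$ are the quantifier ranks
for worlds and indices, improves to $2^q-1$.

Several ingredients are borrowed. The reduction to equivalence of bounded
depth follows Rosen and Otto, and the bound $2^q-1$ for basic modal logic is
Otto's \cite{OttoNote}. Otto \cite{OttoAPAL} also uses products, with finite
groups, in place of unravelling. Halving an interval is the textbook argument
for linear orders \cite{Libkin}. Exchanging isomorphic parts away from the
chosen elements is familiar from Cai, F\"urer and Immerman \cite{CFI} and from
Grohe and Schwentick \cite{GS}. Section~\ref{sec:bis} consists of standard
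modal arguments, with counterparts in \cite{PR}. Our contribution is the
two-track product and its use in Section~\ref{sec:inv}, which to our knowledge
is new also for basic modal logic. None of the cited results is assumed below.

\section{The logic}

We recall the setting of \cite{PR}. Fix a non-empty countable set $\Ps$ of
propositions.

\begin{definition}[$\IQML$ syntax]
With $p$ ranging over $\Ps$, the formulas are
\[
\phi ::= p \mid \neg\phi \mid \phi\land\phi \mid \eBox\phi \mid \aBox\phi .
\]
\end{definition}

We abbreviate $\neg\aBox\neg\phi$ by $\eDia\phi$. The \emph{modal depth} of a
formula is the greatest number of nested modalities in it.

\begin{definition}[Models and semantics]
A model $\M=(\W,(\R_i)_{i\in\I},\rho)$ consists of a non-empty set $\W$ of
worlds, relations $\R_i\subseteq\W\times\W$ indexed by a non-empty countable
set $\I$, and a valuation $\rho:\W\to2^{\Ps}$. If $(w,u)\in\R_i$, we call $u$
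an \emph{$i$-successor} of $w$. The boolean connectives have their usual
meaning, and
\[
\begin{array}{lcl}
\M,w\models p &\Leftrightarrow& p\in\rho(w),\\
\M,w\models\eBox\phi &\Leftrightarrow&
 \text{for some $i\in\I$, all $i$-successors of $w$ satisfy $\phi$},\\
\M,w\models\aBox\phi &\Leftrightarrow&
 \text{for every $i\in\I$, all $i$-successors of $w$ satisfy $\phi$}.
\end{array}
\]
\end{definition}

A model is \emph{finite} if $\W$ and $\I$ are both finite. A \emph{pointed
model} is a pair $(\M,w)$ with $w\in\W$.

\begin{definition}[$\SFO$ syntax]
The two-sorted language has world variables $x,y,\dots$ and index variables
$\tau,\tau',\dots$, and its formulas are
\[
\alpha ::= Q_p(x)\mid R(x,\tau,y)\mid x=y\mid\tau=\tau'\mid\neg\alpha\mid
\alpha\land\alpha\mid\exists\tau\,\alpha\mid\exists x\,\alpha .
\]
The \emph{world rank} of $\alpha$ is the greatest number of nested world
quantifiers in it. Index quantifiers are not counted.
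\end{definition}

The language in \cite{PR} has no equality; admitting it only strengthens the
theorem. In a model, world variables range over $\W$ and index variables over
$\I$. The atom $Q_p(x)$ says that $p\in\rho(x)$, and $R(x,\tau,y)$ says that
$y$ is a $\tau$-successor of $x$. We write $\M,\sigma\Vdash\alpha$ for truth
under a partial assignment $\sigma$ that covers the free variables of
$\alpha$. If the world variable $x$ is the only free variable, we write
$\M,w\Vdash\alpha$ for truth under $[x\mapsto w]$. Such a formula is
\emph{equivalent} to $\phi\in\IQML$ if the two hold in the same pointed
models. Writing out the semantic clauses turns every $\IQML$ formula into an
equivalent $\SFO$ formula without equality.

\section{Bisimulation and bounded equivalence}
\label{sec:bis}

\begin{definition}[Bisimulation \cite{PR}]
\label{def:bis}
Let $\M_1,\M_2$ be models and $Z\subseteq\W_1\times\W_2$. A pair
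$(w_1,w_2)\in\W_1\times\W_2$ \emph{steps into} $Z$ if it satisfies the
following two conditions, and the two \emph{back} conditions obtained by
exchanging the roles of the models.
\begin{itemize}
\item $\eBox$forth. For every $i\in\I_1$ there is $j\in\I_2$ such that each
$j$-successor $u_2$ of $w_2$ has $(u_1,u_2)\in Z$ for some $i$-successor $u_1$
of $w_1$.
\item $\eDia$forth. For every $i\in\I_1$ and $i$-successor $u_1$ of $w_1$,
there are $j\in\I_2$ and a $j$-successor $u_2$ of $w_2$ with $(u_1,u_2)\in Z$.
\end{itemize}
A \emph{bisimulation} is a non-empty relation $G$ such that every
$(w_1,w_2)\in G$ has $\rho_1(w_1)=\rho_2(w_2)$ and steps into $G$. We write
$(\M_1,w_1)\bis(\M_2,w_2)$ if some bisimulation contains $(w_1,w_2)$.
\end{definition}

\begin{proposition}
\label{prop:easy}
Bisimilar pointed models satisfy the same $\IQML$ formulas.
\end{proposition}

\begin{proof}
Use induction on the formula, for all pairs $(w_1,w_2)$ of a bisimulation at
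once. Propositions and boolean connectives are immediate. If $i$ witnesses
$\eBox\phi$ at $w_1$, then the index $j$ given by $\eBox$forth witnesses it at
$w_2$. If $\phi$ fails at a successor of $w_1$, then by $\eDia$forth it fails
at a successor of $w_2$. The back conditions give the converses. \qed
\end{proof}

Fix a finite non-empty set $\Ps_0\subseteq\Ps$. Let $\Lang_k$ be the set of
$\IQML$ formulas over $\Ps_0$ of modal depth at most $k$. We write
$(\M_1,w_1)\equiv_k(\M_2,w_2)$, or just $w_1\equiv_k w_2$, if the two pointed
models agree on $\Lang_k$.

\begin{lemma}
\label{lem:types}
For every $k\ge0$ the following hold.
\begin{enumerate}
\item[(a)] For every class $C$ of pointed models, some $\theta_C\in\Lang_k$
holds in exactly those pointed models that are $\equiv_k$ to a member of $C$.
\item[(b)] If $w_1\equiv_{k+1}w_2$, then $(w_1,w_2)$ steps into $\equiv_k$.
\end{enumerate}
\end{lemma}

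\begin{proof}
(a) The formulas of $\Lang_0$ are boolean combinations of members of $\Ps_0$.
Those of $\Lang_{k+1}$ are boolean combinations of members of $\Ps_0$ and of
$\eBox\phi,\aBox\phi$ with $\phi\in\Lang_k$. By induction, $\Lang_k$ is finite
up to equivalence. So $\equiv_k$ has finitely many classes, each defined by a
finite conjunction in $\Lang_k$. Let $\theta_C$ be the disjunction of these
conjunctions over the classes that meet $C$, or $p\land\neg p$ with
$p\in\Ps_0$ if $C$ is empty.

(b) Given $i\in\I_1$, let $C$ consist of the pairs $(\M_1,u)$ with $u$ an
$i$-successor of $w_1$. Then $\eBox\theta_C$ holds at $w_1$, hence at $w_2$,
and an index $j$ that witnesses it there is as $\eBox$forth requires. Given a
successor $u_1$ of $w_1$, let $C=\{(\M_1,u_1)\}$. Then $\eDia\theta_C$ holds
at $w_1$, hence at $w_2$, which gives $\eDia$forth. The back conditions are
symmetric. \qed
\end{proof}

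\section{Two-track models and invariance theorem}
\label{sec:inv}

A formula $\alpha(x)$ is \emph{bisimulation invariant} if it has the same
truth value in any two bisimilar pointed models.

\begin{theorem}
\label{thm:main}
Let $\alpha(x)\in\SFO$ have world rank $q$ and no free variable other than the
world variable $x$. Then $\alpha$ is bisimulation invariant iff it is
equivalent to an $\IQML$ formula, and this formula can be chosen of modal
depth at most $2^q-1$. The same holds when invariance and equivalence are both
restricted to finite models.
\end{theorem}

Proposition~\ref{prop:easy} gives the implication from right to left. For the
other one, put $N=2^q$ and let $T$ be the following directed graph, whose only
loop is at $a_N$:
\[
\begin{array}{ccccccccl}
a_0&\longrightarrow&a_1&\longrightarrow&\cdots&\longrightarrow&a_{N-1}
 &\longrightarrow&a_N\circlearrowleft\\[4pt]
b_0&\longrightarrow&b_1&\longrightarrow&\cdots&\longrightarrow&b_{N-1}&&
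\end{array}
\]

\begin{definition}[Two-track model]
For a model $\M$, the model $\M^*$ has worlds $\W\times T$ and the same index
set as $\M$. The valuation at $(u,s)$ is $\rho(u)$. The world $(v,t)$ is an
$i$-successor of $(u,s)$ iff $(u,v)\in\R_i$ and $s\to t$ is an edge of $T$.
The worlds $(u,a_\ell)$ and $(u,b_\ell)$ have \emph{level} $\ell$.
\end{definition}

Up to bisimulation, the $a$-track keeps everything about $(\M,w)$, and the
$b$-track keeps only what formulas of depth $N-1$ can say.

\begin{lemma}
\label{lem:tracks}
The two tracks have the following properties.
\begin{enumerate}
\item[(a)] $(\M,w)\bis(\M^*,(w,a_0))$ for every pointed model $(\M,w)$.
\item[(b)] Suppose that all propositions outside $\Ps_0$ are false throughout
$\M_1$ and $\M_2$. If $(\M_1,w_1)\equiv_{N-1}(\M_2,w_2)$, then
$(\M_1^*,(w_1,b_0))\bis(\M_2^*,(w_2,b_0))$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Relate each $u$ to every $(u,a_\ell)$. The vertex $a_\ell$ has exactly one
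successor $a_m$, so the $i$-successors of $(u,a_\ell)$ are the worlds
$(v,a_m)$ with $(u,v)\in\R_i$. All conditions of Definition~\ref{def:bis}
therefore hold with $j=i$.

(b) Relate $(u_1,b_\ell)$ to $(u_2,b_\ell)$ whenever
$u_1\equiv_{N-1-\ell}u_2$. Related worlds agree on $\Ps_0$, so they have the
same valuation. For $\ell<N-1$, the forth and back conditions are given by
Lemma~\ref{lem:types}(b). For $\ell=N-1$ neither world has a successor, and
the conditions hold because both index sets are non-empty. \qed
\end{proof}

The next lemma says that a formula of world rank $q$, invariant or not, cannot
see on which track it starts.

\begin{lemma}[Exchange]
\label{lem:swap}
If $\alpha(x)$ has world rank at most $q$, then for every pointed model
$(\M,w)$ we have $\M^*,(w,a_0)\Vdash\alpha$ iff $\M^*,(w,b_0)\Vdash\alpha$.
\end{lemma}

We first derive the theorem from it.

\begin{proof}[of Theorem~\ref{thm:main}]
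Let $\alpha$ be invariant, and choose $\Ps_0$ to contain every $p$ such that
$Q_p$ occurs in $\alpha$. By Lemmas~\ref{lem:tracks}(a) and~\ref{lem:swap},
every pointed model satisfies
\begin{equation}
\label{eq:cut}
\M,w\Vdash\alpha
\quad\Leftrightarrow\quad \M^*,(w,a_0)\Vdash\alpha
\quad\Leftrightarrow\quad \M^*,(w,b_0)\Vdash\alpha .
\end{equation}
Suppose that $(\M_1,w_1)\equiv_{N-1}(\M_2,w_2)$. Make all propositions outside
$\Ps_0$ false in both models; this affects neither $\equiv_{N-1}$ nor the
truth of $\alpha$. By Lemma~\ref{lem:tracks}(b) and invariance, $\alpha$ has
the same truth value at $(w_1,b_0)$ and $(w_2,b_0)$. By \eqref{eq:cut}, it has
the same truth value at $w_1$ and $w_2$.

Thus the class $C$ of pointed models of $\alpha$ is closed under
$\equiv_{N-1}$, and $\alpha$ is equivalent to the formula
$\theta_C\in\Lang_{N-1}$ of Lemma~\ref{lem:types}(a). Since $\M^*$ is finite
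whenever $\M$ is, the argument can be read with finite models throughout. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:swap}]
For a non-empty interval $J\subseteq\{1,\dots,N\}$, let $\pi_J$ exchange
$(u,a_\ell)$ with $(u,b_\ell)$ for all $u\in\W$ and all $\ell<\min J$, and fix
all other worlds and all indices. This map is its own inverse, and it
preserves levels and valuations. An assignment $\sigma$ \emph{avoids} $J$ if
no world in its range has its level in $J$. We write $\pi_J\sigma$ for the
composite assignment.

We show that if $\beta$ has world rank at most $k$, $|J|=2^k$, and $\sigma$
avoids $J$, then
\begin{equation}
\label{eq:swap}
\M^*,\sigma\Vdash\beta\quad\Leftrightarrow\quad\M^*,\pi_J\sigma\Vdash\beta .
\end{equation}
The lemma is the case $\beta=\alpha$, $J=\{1,\dots,N\}$ and
$\sigma=[x\mapsto(w,a_0)]$. The proof is by induction on $\beta$, for all $k$,
$J$ and $\sigma$ at once.

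Equalities and the atoms $Q_p(y)$ are preserved, since $\pi_J$ is a bijection
that respects valuations. Consider an atom $R(y,\tau,z)$. If $\sigma(y)$ and
$\sigma(z)$ both lie above $J$, neither is moved. If both lie below $J$, both
change track, and the atom keeps its truth value because exchanging the tracks
is an automorphism of $T$ with $a_N$ removed. If they lie on opposite sides of
$J$, their levels differ by at least two, and the atom is false under both
assignments.

For $\neg$, $\land$ and $\exists\tau$, apply the induction hypothesis with the
same $J$. In the last case the same index serves as a witness on both sides.

Finally let $\beta=\exists y\,\gamma$, so that $k\ge1$ and $\gamma$ has world
rank at most $k-1$. Suppose that $\M^*,\sigma[y\mapsto e]\Vdash\gamma$. Split
$J$ into two intervals of size $2^{k-1}$, and let $H$ be one that does not
contain the level of $e$. Then $\sigma[y\mapsto e]$ avoids $H$, and the
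induction hypothesis gives
\[
\M^*,(\pi_H\sigma)[y\mapsto\pi_H(e)]\Vdash\gamma .
\]
A level outside $J$ lies below $H$ iff it lies below $J$. Since $\sigma$
avoids $J$, it follows that $\pi_H\sigma=\pi_J\sigma$. Hence
$\M^*,\pi_J\sigma\Vdash\beta$. For the converse, apply the same reasoning to
$\pi_J\sigma$, which also avoids $J$, and use $\pi_J\pi_J\sigma=\sigma$. This
proves \eqref{eq:swap}. \qed
\end{proof}

The proof of Theorem~\ref{thm:main} is now complete. As for basic modal logic
\cite{OttoNote}, the usual doubling formulas show that its bound is exact.

\begin{proposition}
For every $q\ge0$ there is a bisimulation invariant formula of world rank $q$
that is not equivalent, even over finite models, to any $\IQML$ formula of
modal depth less than $2^q-1$.
\end{proposition}

\begin{proof}
Fix $p\in\Ps$ and define, renaming bound variables as needed,
\begin{align*}
\delta_0(x,y)&=\exists\tau\,R(x,\tau,y), &
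\delta_{k+1}(x,y)&=\exists z\,(\delta_k(x,z)\land\delta_k(z,y)),\\
\alpha_0(x)&=Q_p(x), &
\alpha_{k+1}(x)&=\exists y\,(\delta_k(x,y)\land\alpha_k(y)).
\end{align*}
Both $\delta_k$ and $\alpha_k$ have world rank $k$, and $\delta_k$ says that
$y$ can be reached from $x$ in exactly $2^k$ steps. So $\alpha_q$ is
equivalent to $\eDia^n p$ with $n=2^q-1$, and is invariant. Take two paths
with $n$ edges and a single index, which differ only in the truth of $p$ at
the last world. Their first worlds disagree on $\alpha_q$. By induction on
$m$, corresponding worlds more than $m$ steps from the end agree on all
formulas of depth at most $m$. Hence the first worlds agree on all formulas of
depth less than $n$. \qed
\end{proof}

\section{Discussion}

We have proved the invariance theorem for $\IQML$ with one product
construction and one induction on first order formulas. The only operations on
models are $\M\mapsto\M^*$, for each $q$, and making propositions false. So
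Theorem~\ref{thm:main} holds over every class of models closed under these
operations. One example is the class of all models, or of all finite models,
with a prescribed index set. With a single index, both modalities are the
ordinary box and Definition~\ref{def:bis} is ordinary bisimulation. The
argument is then a proof of the theorems of van Benthem and Rosen, with Otto's
bound.

The product does not preserve reflexivity, symmetry or transitivity. It
therefore says nothing about invariance over the models of epistemic logic,
where every $\R_i$ is an equivalence relation. Is there an equally simple
construction for those models?

\end{document}
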